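# EXACT LINE SEARCHES ON AN EXACT PENALTY FUNCTION: FINITE TERMINATION OR JAMMING

Claude

*Autonomous unpublished manuscript*

We study the projected Newton method of Coleman and Conn for the $l_1$ penalty function when the constraints are linear, the activity tolerance is zero and the line search is exact. Such a search can cross constraints and stop on none of them, so the usual finiteness argument for active set methods fails. We prove that, with the true Hessian, the method nevertheless terminates on every strictly convex quadratic program.

This case is exceptional. In two or more variables, take a strongly convex $C^3$ objective and a positive definite Hessian approximation that is a $C^1$ function of the current point. Unless the objective is quadratic and the approximation is a multiple of its Hessian, one added linear term and one constraint make the method converge, from some starting points, to a nonstationary point. In the terminating case, the number of iterations can be exponential in the length of the data with only three variables and three bounds, whatever rule is used to drop constraints.

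*Key words:* Exact Penalty Methods, Quadratic Programming, Active Set Methods, Finite Termination, Jamming.

## 1. Introduction

Consider the problem

$$\begin{aligned}&\text{minimize}\quad f(x),\\&\text{subject to}\quad \phi_i(x)\ge 0,\quad i=1,\dots,m,\end{aligned}\tag{1.1}$$

where $x\in\mathbf R^n$ and the $\phi_i$ are affine, together with its penalty function

$$p(x)=f(x)-\frac1\mu\sum_{i=1}^m\min(0,\phi_i(x)),\qquad \mu>0.\tag{1.2}$$

Coleman and Conn [5] minimize $p$ by applying Newton's method to its differentiable part while holding fixed the constraints with $|\phi_i|\le\epsilon$. When $f$ is also linear, their line search passes through breakpoints until it finds the exact minimizer along the ray, and they describe this case with $\epsilon=0$ [5, Section 3.1]. For nonlinear problems they use an approximate search and a positive $\epsilon$.

We ask how far beyond linear programming the simpler scheme, with an exact search and no tolerance, remains valid. There are three results.

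Theorem 1 states that, with the true Hessian, the scheme terminates at the minimizer of $p$ for every strictly convex quadratic $f$. Corollary 1 extends finite termination to all quadratic $f$, provided directions of nonpositive curvature are used where necessary.

Theorem 2 is a converse, for $n\ge2$, strongly convex $C^3$ objectives, and positive definite matrices that are $C^1$ functions of the current point. If the objective is not quadratic, or the matrix is not a multiple of its Hessian, then the scheme *jams* for some added linear term, single constraint and starting point. That is, it converges to a point that does not minimize $p$.

Theorem 3 shows that the number of iterations in Theorem 1 is not bounded by any function of $m$ and $n$.

Section 2 explains the difficulty and discusses earlier work, and Section 3 states the algorithm. Theorems 1 and 2 are proved in Section 4. Section 5 contains Theorem 3 and an example of jamming from an open set of starting points.

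## 2. Motivation

### 2.1. Crossing steps

Let $f$ be a strictly convex quadratic. In a conventional active set method, each step either adds a constraint or reaches the minimizer on the current affine subspace. There are finitely many such subspaces, and termination follows.

An exact search on $p$ allows a third outcome. The step may pass one or more breakpoints and end strictly between two of them. Then nothing is added to the active set, and no subspace minimizer has been reached, because the direction was computed from a quadratic piece that has been left behind. We call this a *crossing step*.

If a crossing step starts at $x$, it reduces $p$ by at least $|\phi_i(x)|/\mu$ for each constraint crossed (see (4.2) below). A fixed positive tolerance therefore permits only finitely many crossing steps. With $\epsilon=0$ this argument is lost. The iterates might zigzag across some constraints for ever, converging to a point on them without making them active. The main task is to decide whether this can happen.

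### 2.2. Earlier work

Quadratic programming by way of (1.2) goes back to Conn and Sinclair [6], whose report we have not been able to consult. Gould and Toint [8] developed the approach for large problems, with a piecewise quadratic line search. We know of no proof that excludes an infinite sequence of crossing steps.

For *continuously differentiable* convex piecewise quadratics, finite Newton methods are well known; see Madsen and Nielsen [9] and Mangasarian [10]. In that setting a Lipschitz gradient guarantees convergence to the minimizer. Without differentiability, this is exactly what is in doubt. Wolfe [12] gave a convex function on which steepest descent with exact searches converges to a nonoptimal point, although every iterate is a point of differentiability. Asl and Overton [2] analysed a similar failure for inexact searches. Lemma 2 below shows that Wolfe's phenomenon is impossible for $\frac12\|x\|^2$ plus a convex polyhedral function. Theorem 2 shows that it occurs for every other pair of objective and metric in the class described above.

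Disser and Mosis [7] and Bach et al. [3] proved exponential lower bounds, valid for all pivot rules, for the feasible active set method. Their problems are nonconvex and of growing dimension. Theorem 3 concerns a strictly convex problem of fixed dimension, but it relies on crossing steps and implies nothing about the feasible method.

One ingredient of our proof is borrowed: the boundedness theorem for the perceptron, for which see Block and Levin [4] and, for variable stepsizes, Amaldi and Hauser [1]. We include a short proof of the version we need.

## 3. The algorithm

We use the notation of [5] with $\epsilon=0$. The active set is $I_A(x)=\{i\mid\phi_i(x)=0\}$, and the pseudo-gradient is

$$\bar\nabla p(x)=\nabla f(x)-\frac1\mu\sum_{\phi_i(x)<0}\nabla\phi_i .$$

The columns of $Z=Z(x)$ form an orthonormal basis for the vectors orthogonal to all $\nabla\phi_i$, $i\in I_A(x)$. A point is *stationary* if $Z^{\mathrm T}\bar\nabla p=0$, which includes the case where $Z$ has no columns. It is a *first-order point* if no directional derivative of $p$ is negative there. Norms are Euclidean, and $B(x)$ is a symmetric positive definite matrix.

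**Algorithm E.** Given $x^0$, repeat the following for $k=0,1,\dots$.

*Step 1.* If $x^k$ is not stationary, take the horizontal direction
$$h^k=-Z\,(Z^{\mathrm T}B(x^k)Z)^{-1}Z^{\mathrm T}\bar\nabla p(x^k)$$
and go to Step 3.

*Step 2.* If $x^k$ is a first-order point, stop. Otherwise let $h^k$ be any direction along which $p$ has a negative directional derivative.

*Step 3.* Set $x^{k+1}=x^k+\alpha_kh^k$, where $\alpha_k$ is the least minimizer of $p(x^k+\alpha h^k)$ over $\alpha\ge0$.

When the active gradients are linearly independent, Step 2 can use the dropping direction of [5] for any multiplier outside $[0,1/\mu]$. No vertical step is needed, since Step 1 keeps the active constraints at zero.

For quadratic $f$ with Hessian $H$, Step 3 is a single sweep through the sorted breakpoints. The slope grows at the rate $h^{\mathrm T}Hh$ between breakpoints and jumps by $|\nabla\phi_i^{\mathrm T}h|/\mu$ at each of them.

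## 4. Convergence results

### 4.1. Finite termination

**Lemma 1** (cf. [1, 4]). *We assume that*

(i) *the vectors $g_k$ belong to a finite set $\mathcal G\subset\mathbf R^n\setminus\{0\}$,*

(ii) *$y^{k+1}=y^k-a_kg_k$, where $0\le a_k\le a$ and $g_k^{\mathrm T}y^k\ge0$ for all $k$.*

*Then $\{y^k\}$ is bounded.*

**Proof.** Let $\mathcal L$ be the finite family consisting of $\mathbf R^n$ and all intersections of the hyperplanes $g^\perp$, $g\in\mathcal G$. Write $P_L$ for the orthogonal projector onto $L\in\mathcal L$. Let $M$ be the largest value of $\|g\|$, and let $\nu$ be the smallest nonzero value of $\|P_Lg\|$. Choose $0=C_0<C_1<\dots<C_n$ so that

$$\nu\sqrt{C_{j+1}-C_j}>aM^2+M\sqrt{C_j},\tag{4.1}$$

and define

$$V(y)=\max_{L\in\mathcal L}\big(\|P_Ly\|^2+C_{\operatorname{codim}L}\big).$$

Since $V(y)\ge\|y\|^2$, it suffices to show that $V(y^{k+1})\le V(y^k)$.

Put $y=y^{k+1}$ and $g=g_k$. Let $L$, of codimension $j$, attain the maximum at $y$. We claim that $g^{\mathrm T}P_Ly\ge0$. This is clear if $P_Lg=0$. Otherwise, comparing $L$ with $L\cap g^\perp$ gives

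$$(g^{\mathrm T}P_Ly)^2/\|P_Lg\|^2\ge C_{j+1}-C_j .$$

Comparing $L$ with $\mathbf R^n$ gives $\|y-P_Ly\|^2\le C_j$. As $g^{\mathrm T}y\ge-aM^2$, we also have

$$g^{\mathrm T}P_Ly\ge-aM^2-M\sqrt{C_j}.$$

These two bounds and (4.1) prove the claim. Hence $\|P_Ly^k\|^2=\|P_Ly+a_kP_Lg\|^2\ge\|P_Ly\|^2$, and so $V(y^k)\ge V(y)$. $\square$

**Lemma 2.** *Let $p(x)$ be $\frac12\|x\|^2$ plus the maximum of finitely many affine functions. There is no infinite sequence $\{x^k\}$ such that, for all $k$,*

(i) *$p$ is differentiable at $x^k$ and $\nabla p(x^k)\ne0$,*

(ii) *$x^{k+1}$ minimizes $p$ on the ray $x^k-\alpha\nabla p(x^k)$, $\alpha\ge0$.*

**Proof.** Suppose that such a sequence exists. The function $p$ is the maximum of finitely many distinct quadratics with Hessian $I$. By (i), exactly one of these pieces attains the maximum at $x^k$. Call it $q_k$, write $\nabla q_k(x)=x+g_k$, and put

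$$p_k=p(x^k),\qquad G_k=x^k+g_k,\qquad \rho_k=\|G_k\|,\qquad \beta_k=1-\alpha_k,$$

where $\alpha_k>0$ is the stepsize. Then

$$x^{k+1}=\beta_kx^k-\alpha_kg_k,\qquad x^{k+1}+g_k=\beta_kG_k,\qquad G_{k+1}^{\mathrm T}G_k=0 .$$

*Part 1* [We have $0<\beta_k<1$, and $\{x^k\}$ converges. If $\sum\alpha_k=\infty$, its limit minimizes $p$.]

If $q_{k+1}=q_k$, then $G_{k+1}=\beta_kG_k$ is orthogonal to $G_k$ and so is zero, contrary to (i). Thus $q_{k+1}\ne q_k$, and both

$$\delta_k=q_k(x^k)-q_{k+1}(x^k)$$

and $q_{k+1}(x^{k+1})-q_k(x^{k+1})$ are positive. Their sum is

$$(g_k-g_{k+1})^{\mathrm T}(x^k-x^{k+1})=(\beta_kG_k-G_{k+1})^{\mathrm T}\alpha_kG_k=\alpha_k\beta_k\rho_k^2,$$

so $\beta_k>0$. Since $x^{k+1}$ minimizes $q_{k+1}$ on the search line,

$$p_k-p_{k+1}=\delta_k+\tfrac12\alpha_k^2\rho_k^2 .\tag{4.2}$$

In particular $\sum\alpha_k^2\rho_k^2<\infty$. Let $x^*$ minimize $p$. By convexity,

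$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\alpha_k\big(p_k-p(x^*)\big)+\alpha_k^2\rho_k^2,$$

so $\sum\alpha_k(p_k-p(x^*))<\infty$. If $\sum\alpha_k=\infty$, then $p_k$ decreases to $p(x^*)$ and $x^k\to x^*$. If $\sum\alpha_k<\infty$, then $\{x^k\}$ converges because $\{G_k\}$ is bounded.

*Part 2* [With the limit as origin, $p_k$ and $\|x^k\|^2$ satisfy the recurrences (4.5) and (4.6).]

Translate the variables and add a constant to $p$, so that $x^k\to0$ and $p(0)=0$. This preserves the form of $p$, and we keep the same notation. Now $p_k>0$ for all $k$.

After discarding finitely many terms, we may assume that every pair $(q_k,q_{k+1})$ that occurs does so infinitely often. Taking limits along these occurrences gives $q_k(0)=0$ and $g_k^{\mathrm T}g_{k+1}=0$ for *all* $k$. Thus

$$q_k(x)=\tfrac12\|x\|^2+g_k^{\mathrm T}x=\tfrac12\|x+g_k\|^2-\tfrac12\|g_k\|^2 .$$

Expanding the orthogonality relation $(x^{k+1}+g_k)^{\mathrm T}(x^{k+1}+g_{k+1})=0$ gives $q_k(x^{k+1})+q_{k+1}(x^{k+1})=0$, that is,

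$$q_k(x^{k+1})=-p_{k+1}.\tag{4.3}$$

Since $q_k$ takes a negative value, $g_k\neq0$. Let $R>0$ and $\bar R$ be the least and greatest values of $\|g_k\|$. We have

$$2p_k=\rho_k^2-\|g_k\|^2,\qquad 2p_{k+1}=\|g_k\|^2-\beta_k^2\rho_k^2,\tag{4.4}$$

and substitution in (4.2) gives $\delta_k=\beta_k\rho_k^2-\|g_k\|^2$. It follows from (4.4) that

$$p_{k+1}=\beta_kp_k-\tfrac12(1+\beta_k)\delta_k .\tag{4.5}$$

The identity $\|\beta x-\alpha g\|^2=\beta\|x\|^2+\alpha\|g\|^2-\alpha\beta\|x+g\|^2$, valid when $\alpha+\beta=1$, gives

$$\|x^{k+1}\|^2=\beta_k\|x^k\|^2-\alpha_k\delta_k .\tag{4.6}$$

We also need a bound on the stepsize. Adding the equations (4.4) gives $2(p_k+p_{k+1})=\alpha_k(1+\beta_k)\rho_k^2$. Since $\delta_k>0$, we have $(1+\beta_k)^2\rho_k^2\ge4\beta_k\rho_k^2>4R^2$. Therefore

$$\alpha_k\le\frac{2\alpha_k}{1+\beta_k}=\frac{4(p_k+p_{k+1})}{(1+\beta_k)^2\rho_k^2}\le\frac{p_k+p_{k+1}}{R^2}.\tag{4.7}$$

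In particular $\beta_k\to1$.

Define $t_0=1$, $t_{k+1}=\beta_kt_k$, and

$$\pi_k=p_k/t_k,\qquad \sigma_k=\|x^k\|^2/t_k .$$

By (4.5), $\{\pi_k\}$ is decreasing. By (4.5)–(4.7),

$$\sigma_k-\sigma_{k+1}=\frac{2\alpha_k}{1+\beta_k}(\pi_k-\pi_{k+1})\le\frac{t_k}{R^2}\big(\pi_k^2-\pi_{k+1}^2\big).\tag{4.8}$$

*Part 3* [$\sigma_k\to0$.]

If $\sum\alpha_k<\infty$, then $t_k$ has a positive limit, and the claim follows from $x^k\to0$.

If $\sum\alpha_k=\infty$, then $t_k\to0$, and by Part 1 the origin minimizes $p$. Strong convexity gives $p(x)\ge\frac12\|x\|^2$, so $g_k^{\mathrm T}x^k\ge0$. The vectors $y^k=x^k/t_k$ satisfy

$$y^{k+1}=y^k-\frac{\alpha_k}{t_{k+1}}\,g_k .$$

By (4.7), the coefficients $\alpha_k/t_{k+1}$ are at most $2\pi_0/(R^2\beta_k)$, so they are bounded. Lemma 1 shows that $\{y^k\}$ is bounded. Hence $\sigma_k=t_k\|y^k\|^2\to0$.

*Part 4* [The contradiction.]

Sum (4.8) from $k$ to infinity. Since $\{t_k\}$ decreases and $\sigma_k\to0$, we obtain $\sigma_k\le t_k\pi_k^2/R^2$, or

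$$\|x^k\|\le p_k/R .\tag{4.9}$$

In particular $\|x^k\|^2=o(p_k)$. From $q_k(x^k)=p_k$ and (4.3) we then have

$$g_k^{\mathrm T}x^k=(1+o(1))\,p_k,\qquad g_{k-1}^{\mathrm T}x^k=-(1+o(1))\,p_k .$$

The vectors $g_{k-1}$ and $g_k$ are orthogonal. Along the infinitely many $k$ with $\|g_k\|=R$, Bessel's inequality therefore gives

$$\|x^k\|^2\ge(1+o(1))\,p_k^2\left(\frac1{R^2}+\frac1{\bar R^2}\right),$$

which contradicts (4.9). $\square$

**Theorem 1.** *We assume that*

(1) *$f$ is quadratic with positive definite Hessian $H$, and the $\phi_i$ are affine,*

(2) *$B(x)$ is a positive multiple of $H$ for each $x$.*

*Then, for every $\mu>0$, every starting point and every choice of directions in Step 2, Algorithm E stops after finitely many iterations at the minimizer of $p$.*

**Proof.** The search is exact, so the scalar multiple is immaterial and we take $B=H$. Every iteration strictly reduces $p$.

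The stationary points at which $(\phi_1,\dots,\phi_m)$ has a given sign pattern are critical points of one quadratic on one affine subspace. They therefore share one value of $p$. Hence Step 2 is executed only finitely often.

Step 1 removes nothing from the active set. In an infinite run, the active set would therefore be constant from some iteration on. Restrict $p$ to the affine subspace that this set defines. The restriction is differentiable at all later iterates, with nonzero gradient. In coordinates on the subspace for which $f$ has Hessian $I$, the horizontal direction is the negative gradient. This contradicts Lemma 2.

The algorithm thus stops at a first-order point, which minimizes the convex function $p$. $\square$

For an arbitrary symmetric $H$, put $\hat H=Z^{\mathrm T}HZ$ and $\hat g=Z^{\mathrm T}\bar\nabla p(x^k)$. Replace the direction in Step 1 by $h^k=Zw$, where $w$ is chosen as follows.

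(a) If $\hat H$ has a negative eigenvalue, take $w^{\mathrm T}\hat Hw<0$ and $w^{\mathrm T}\hat g\le0$.

(b) If $\hat H$ is positive semidefinite and $\hat g$ is outside its range, take $\hat Hw=0$ and $w^{\mathrm T}\hat g<0$.

(c) Otherwise take $w=-\hat H^{+}\hat g$, where $\hat H^+$ is the pseudo-inverse.

**Corollary 1.** *For any quadratic $f$ and affine constraints, the modified algorithm finds, after finitely many iterations, either a first-order point of $p$ or a ray on which $p$ is unbounded below.*

**Proof.** A continuous piecewise quadratic that is bounded below on a ray attains its minimum there. So Step 3 is defined unless an unbounded ray has been found. As before, an infinite run would eventually use only Step 1, with a constant active set.

In cases (a) and (b), $p$ is concave along $h^k$ between breakpoints. The least minimizer is then a breakpoint, and the active set grows. So eventually only (c) occurs. These steps lie in the fixed subspace $Z\,\mathrm{range}(\hat H)$, on which $H$ is positive definite, and they are Newton steps for $p$ restricted to a translate of that subspace. Lemma 2 again gives a contradiction. $\square$

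### 4.2. The converse

We use the following case of the stable manifold theorem [11, Theorem III.7]. Let $\Psi$ be a $C^1$ local diffeomorphism fixing the origin. Suppose that $\Psi'(0)$ has a simple eigenvalue $\theta\in(0,1)$, with eigenvector $w$, and that its other eigenvalues have modulus at least one. Then $\Psi$ maps into itself some $C^1$ arc that passes through the origin and is tangent to $w$ there.

**Theorem 2.** *We assume that*

(1) *$n\ge2$, and $f_0\in C^3(\mathbf R^n)$ is strongly convex,*

(2) *$B(x)$ is symmetric positive definite and is a $C^1$ function of $x$.*

*Consider Algorithm E for objectives of the form $f(x)=f_0(x)+c^{\mathrm T}x$.*

(A) *If $f_0$ is quadratic and $B(x)$ is everywhere a multiple of its Hessian, the algorithm terminates at the minimizer of $p$ for all $c$, all affine constraints, all $\mu$ and all starting points.*

(B) *In every other case, and for each $\mu>0$, there are a vector $c$, a single affine constraint and a starting point for which the iterates converge to a nonstationary point. No constraint is active at any iterate, and the minimizer of $p$ solves (1.1).*

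**Proof.** Statement (A) is Theorem 1. We prove (B).

*Part 1* [A sufficient condition for jamming.]

Choose a point and take it as the origin. Put

$$F(x)=f_0(x)-\nabla f_0(0)^{\mathrm T}x,\qquad H=\nabla^2f_0(0),\qquad B_0=B(0).$$

Let $d_1,d_2$ be nonzero vectors with $d_1^{\mathrm T}B_0d_2=0$, and define

$$g_i=B_0d_i,\qquad q_i(x)=F(x)+g_i^{\mathrm T}x,\qquad p=\max(q_1,q_2).$$

This is (1.2) for $f=q_1$ and $\phi=\mu(q_1-q_2)$, and also for $f=q_2$ and $\phi=\mu(q_2-q_1)$. The minimizer of $p$ is feasible for at least one of these two problems, and it then solves that problem. We choose that one. The origin is not stationary, because $g_1$ and $g_2$ are linearly independent.

Let $h_i(x)=-B(x)^{-1}\nabla q_i(x)$, so that $h_i(0)=-d_i$. The function $\nabla q_1^{\mathrm T}B^{-1}\nabla q_2$ vanishes at the origin. Its gradient $\gamma$ there is given by

$$\gamma^{\mathrm T}u=(d_1+d_2)^{\mathrm T}Hu-d_1^{\mathrm T}\big(B'(0)u\big)d_2 ,\tag{4.10}$$

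where $B'(0)u$ is the derivative of $B$ in the direction $u$.

Write $H_{ij}=d_i^{\mathrm T}Hd_j$. For $x$ near the origin and $\{i,j\}=\{1,2\}$, let $T_i(x)$ minimize $q_j$ on the line through $x$ with direction $h_i(x)$. Apply the implicit function theorem to the equation $\nabla q_j(x+\alpha h_i(x))^{\mathrm T}h_i(x)=0$. It shows that $T_i$ is $C^1$, that $T_i(0)=0$, and that

$$T_i'(0)=I-d_i\gamma^{\mathrm T}/H_{ii}.\tag{4.11}$$

Define

$$\theta_i=1-\frac{\gamma^{\mathrm T}d_i}{H_{ii}}=\frac{d_1^{\mathrm T}(B'(0)d_i)d_2-H_{12}}{H_{ii}},\qquad \kappa_i=\frac{H_{ii}}{d_i^{\mathrm T}B_0d_i}.$$

We show that the conclusion of (B) holds whenever

$$0<\theta_1<\kappa_2/\kappa_1,\qquad 0<\theta_2<\kappa_1/\kappa_2 .\tag{4.12}$$

Let $\Psi=T_2\circ T_1$ and $\theta=\theta_1\theta_2\in(0,1)$. From (4.11),

$$\Psi'(0)=I-w\gamma^{\mathrm T},\qquad w=\frac{d_1}{H_{11}}+\theta_1\frac{d_2}{H_{22}},\qquad \gamma^{\mathrm T}w=1-\theta .$$

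So $\theta$ is a simple eigenvalue with eigenvector $w$, and all other eigenvalues equal one. Parametrize the invariant arc as $z(s)$, with $z(0)=0$ and $z'(0)=w$. Then $\Psi(z(s))=z(\theta s+o(s))$. For small $s>0$, the $\Psi$-orbit of $z(s)$ therefore stays on the positive half of the arc and tends to the origin.

We have $T_1'(0)w=\theta_1(\theta_2d_1/H_{11}+d_2/H_{22})$. By (4.12),

$$(g_1-g_2)^{\mathrm T}w=\frac1{\kappa_1}-\frac{\theta_1}{\kappa_2}>0,\qquad (g_1-g_2)^{\mathrm T}T_1'(0)w=\theta_1\Big(\frac{\theta_2}{\kappa_1}-\frac1{\kappa_2}\Big)<0 .$$

Hence, for all small $s>0$, we have $q_1>q_2$ at $z(s)$ and $q_2>q_1$ at $T_1(z(s))$.

At $z(s)$ the algorithm takes the direction $h_1$. The strictly convex function $p$ agrees with $q_2$ near $T_1(z(s))$, so this point is the unique minimizer of $p$ on the search line. It lies on the forward ray, since $h_1$ is a descent direction. It is therefore the next iterate. In the same way, the following iterate is $\Psi(z(s))$. By induction the iterates tend to the origin, and the constraint is never active.

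*Part 2* [Condition (4.12) can be met if $B$ is not everywhere a multiple of $\nabla^2f_0$.]

Take as origin a point where $B_0$ is not a multiple of $H$. There are $B_0$-orthonormal vectors $u_1,u_2$ with $Hu_i=\nu_iB_0u_i$ and $0<\nu_1<\nu_2$. Let $d_1=t(u_1+u_2)$ and $d_2=t(u_1-u_2)$. Then $d_1^{\mathrm T}B_0d_2=0$, $\kappa_1=\kappa_2$, and

$$\theta_i=\frac{\nu_2-\nu_1}{\nu_2+\nu_1}+O(t).$$

So (4.12) holds for small $t>0$.

*Part 3* [Condition (4.12) can be met if $B$ is everywhere a multiple of $\nabla^2f_0$ and $f_0$ is not quadratic.]

Scalar multiples do not affect the iterates, so we take $B=\nabla^2f_0$. Take as origin a point where the third derivative $D$ of $f_0$, a symmetric trilinear form, is nonzero. Now $H_{12}=0$, $\kappa_1=\kappa_2=1$, and

$$\theta_1=D(d_1,d_1,d_2)/H_{11},\qquad \theta_2=D(d_1,d_2,d_2)/H_{22}.$$

Choose $H$-orthonormal vectors $u_1,u_2$ with $D(u_1,u_1,u_1)\ne0$, and let $u(\omega)=u_1\cos\omega+u_2\sin\omega$. The trigonometric polynomial $\chi(\omega)=D(u(\omega),u(\omega),u(\omega))$ is nonzero and satisfies $\chi(\omega+\pi)=-\chi(\omega)$, so it is not constant. Hence there is an $\omega$ for which $\chi'(\omega)$ and $\chi'(\omega+\pi/2)$ are both nonzero. With $u=u(\omega)$ and $v=u(\omega+\pi/2)$, these two numbers are $3D(u,u,v)$ and $-3D(u,v,v)$.

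Let $d_1=\pm tu$ and $d_2=\pm tv$. Choose the sign of $d_2$ to make $\theta_1$ positive, and the sign of $d_1$ to make $\theta_2$ positive. Both are proportional to $t$, so (4.12) holds for small $t>0$. $\square$

## 5. Examples

### 5.1. Termination can take arbitrarily long

**Theorem 3.** *Let $N$ be a positive integer and $\eta=1/(6N)$. Apply Algorithm E, with $B=I$ and $\mu=\frac12$, to*

$$\begin{aligned}&\text{minimize}\quad \tfrac12\|x\|^2+x_1+x_2+\eta x_3,\\&\text{subject to}\quad x_1\ge0,\quad x_2\ge0,\quad \eta x_3\ge0 .\end{aligned}\tag{5.1}$$

*From $x^0=(\eta^2/2,\ \eta/2,\ \eta^2/4)$, and from every point sufficiently near it, the first $N$ iterations are crossing steps. In particular the algorithm takes more than $N$ iterations, whatever rule is used in Step 2.*

**Proof.** Here

$$p(x)=\tfrac12\|x\|^2+|x_1|+|x_2|+\eta|x_3| .$$

Its minimizer is the origin, which solves (5.1). Both $p$ and the steepest descent iteration are invariant under sign changes and under the exchange of $x_1$ and $x_2$.

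We show by induction that, up to these symmetries, $x^k=(u,v,w)$ for $0\le k\le N$, where

$$0<u\le\tfrac12\eta^2,\qquad \tfrac12\eta-\tfrac32k\eta^2\le v\le\tfrac12\eta,\qquad \Big|\frac w\eta-\frac v2\Big|\le\tfrac12k\eta^2 .\tag{5.2}$$

Since $k\eta\le\frac16$, the last two conditions alone imply

$$v\ge\tfrac14\eta,\qquad 0<w<\eta v .\tag{5.3}$$

Clearly (5.2) holds for $k=0$. Suppose that it holds for some $k<N$. The gradient at $x^k$ is $G=(1+u,\,1+v,\,\eta+w)$. With $\beta=1-\alpha$, we have $x^k-\alpha G=(-v',u',-w')$, where

$$v'=\alpha-\beta u,\qquad u'=\beta v-\alpha,\qquad w'=\alpha\eta-\beta w .$$

Choose $\alpha$ so that

$$(1+v)(1+u')=(1+u)(1+v')+(\eta+w)(\eta+w').\tag{5.4}$$

If $u',v',w'$ are all positive, (5.4) says that $p$ has slope zero along $G$ at this point, which is then $x^{k+1}$. So it suffices to verify (5.2) for $(u',v',w')$, with $k+1$ in place of $k$.

Put $s=u^2+v^2+w^2$, and note that $s<\eta^2$. Solving (5.4) gives

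$$\alpha=\frac{2v-\eta^2+s}{2+2v+2u+\eta^2+2\eta w+s}.$$

The denominator lies between $2$ and $2+\eta+4\eta^2\le2+2\eta$. Hence

$$v-\eta^2\le(v-\tfrac12\eta^2)(1-\eta)\le\alpha<v .$$

In particular $0<\beta<1$ and $v-\frac32\eta^2\le v'<v$. This gives the second condition in (5.2).

Next,

$$\frac{w'}\eta-\frac{v'}2=-\beta\Big(\frac w\eta-\frac v2\Big)+\tfrac12\big[(\alpha-v)+\alpha v+\beta u\big].$$

The bracket lies between $-\eta^2$ and $\frac34\eta^2$. This gives the third condition, and so (5.3) holds for $v'$ and $w'$.

Finally, multiply (5.4) by $\beta$. Since $\beta(1+v)=1+u'$, $\beta(1+u)=1-v'$ and $\beta(\eta+w)=\eta-w'$, we obtain

$$(1+u')^2=1+\eta^2-v'^2-w'^2 .$$

The right side lies strictly between $1$ and $1+\eta^2$, and $1+u'>0$. Hence $0<u'<\frac12\eta^2$, which completes the induction.

None of $x^0,\dots,x^N$ has a zero coordinate. By continuity, the same holds for all nearby starting points. $\square$

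The data and the starting point in Theorem 3 have $O(\log N)$ binary digits. By contrast, a search that stops at the first breakpoint solves (5.1) in at most three steps, since each step makes another coordinate zero.

A prescribed positive tolerance does not give a bound in terms of $m$ and $n$ either. Multiply the linear term, the constraints and $x^0$ by a large constant. The iterates are multiplied by the same constant, so the constraint values and gradient norms at $x^0,\dots,x^N$ exceed any given thresholds. Algorithm 2 of [5], run with the true Hessian and an exact search, then takes these same $N$ steps.

Three variables are necessary. In two variables, normalized so that $H=I$, consecutive crossing steps are perpendicular. Each search line passes through the minimizer of one of at most $2^m$ quadratic pieces, and no line is searched twice. So at most $2^{m+1}$ crossing steps occur in succession, and the proof of Theorem 1 bounds the whole run in terms of $m$.

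### 5.2. Jamming from an open set

The starting points constructed in Theorem 2 lie on a curve. With more constraints they can fill an open set. Let $b=75/184$, $s(x)=x_1+x_2+x_3$, and

$$F(x)=\tfrac12\|x\|^2-b(x_1x_2+x_2x_3+x_3x_1).$$

This function is strictly convex, because $0<b<\frac12$.

**Proposition 1.** *Let $f=F+\frac15s$, $\phi_i=x_i-\frac25s$ for $i=1,2,3$, $\mu=1$ and $B=I$. From a nonempty open set of starting points, Algorithm E converges to the origin, which neither minimizes $p$ nor solves (1.1).*

**Proof.** The unconstrained minimizer of $f$ is a negative multiple of $(1,1,1)$. It is feasible, so it is the unique minimizer of both $p$ and (1.1).

Let $S(x_1,x_2,x_3)=(x_2,x_3,x_1)$, so that $p\circ S=p$. Let $C$ be the open cone where $\phi_1>0$, $\phi_2<0$ and $\phi_3<0$. Then $p=F+x_1$ on $C$, and $p=F+x_2$ on $S^{-1}C$.

Define $T_1$ as in the proof of Theorem 2, taking $d_1,d_2$ to be the first two coordinate vectors, and put $\Phi=S\circ T_1$. If $x$ and $\Phi(x)$ both lie in $C$, the iterate following $x$ is $T_1(x)$. It therefore suffices to find a nonempty open subset of $C$ that $\Phi$ maps into itself and attracts to the origin.

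By (4.10) and (4.11),

$$\Phi(x)=\big(x_2,\ x_3,\ bx_1-(1-b)x_2+2bx_3\big)+O(\|x\|^2).$$

The linear part has characteristic polynomial

$$\big(\lambda-\tfrac34\big)\big(\lambda^2-\tfrac3{46}\lambda+\tfrac{25}{46}\big).$$

The eigenvalue $\frac34$ has the eigenvector $w=(16,12,9)$, which lies in $C$. The other two eigenvalues are complex, with modulus $\nu=\sqrt{25/46}<\frac34$.

Write $x=tw+y$, with $y$ in the invariant plane of the complex pair. Give that plane a norm $|\cdot|$ which the linear part multiplies by $\nu$. Fix $\kappa>0$ so small that the cone $\{t>0,\ |y|<\kappa t\}$ lies in $C$. In this cone, the components of $\Phi(x)$ satisfy

$$t'=\tfrac34t+O(t^2),\qquad |y'|\le\nu\kappa t+O(t^2).$$

For small $t_0$, the set $\{0<t<t_0,\ |y|<\kappa t\}$ has the required properties. $\square$

## 6. Concluding remarks

With an exact search and the true Hessian, the $l_1$ penalty method needs no activity tolerance for quadratic programming in exact arithmetic. Within the class of Theorem 2, every other choice of objective and matrix needs some safeguard, even for a single linear constraint. This supports the use of $\epsilon$-active sets in [5]. It does not conflict with the convergence theorem there, which has $\epsilon>0$. Theorem 3 also shows that minimizing $p$ exactly along a direction can be far slower than stopping at a breakpoint.

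We leave two questions open. Theorem 2 does not cover quasi-Newton matrices, which depend on the whole run rather than on the current point. Also, the problem in Theorem 3 varies with $N$, and we do not know whether the number of iterations is bounded over all starting points for a fixed quadratic program and a fixed $\mu$.
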